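# A Degree Count for the Continuity of Rotation Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that regresses 3D rotations must encode them as vectors. Zhou, Barnes, Lu, Yang and Li showed that a continuous encoding exists with five or six coordinates, but not with four or fewer. Their lower bound quotes the classical fact that $\mathbb{R}P^3$ does not embed in $\mathbb{R}^4$, whose standard proofs rest on Alexander duality. We give a direct proof that uses no homology or cohomology. From a four-dimensional encoding, one quaternion multiplication produces a map $SO(3)\to S^3$ whose degree is a multiple of 8. That map deforms into an explicit one, whose degree is 4 modulo 8 by a count of twelve matrices. The argument applies to all continuous encodings, and shows that each one confuses two rotations that are $180^\circ$ apart. We also give a short verification of the continuous representations of $SO(n)$, so the whole theorem is proved here.

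## 1. Introduction

Pose estimation and inverse kinematics require neural networks to output rotations, and the choice of output coordinates affects how well they learn. Zhou et al. [16] explained this through continuity. Their main theorem says that $SO(3)$ has no continuous representation in four or fewer Euclidean dimensions, while it has explicit ones in five and six.

The two halves of the theorem differ in depth. The constructions can be checked by hand. The lower bound is obtained by identifying $SO(3)$ with $\mathbb{R}P^3$ and citing a non-embedding theorem. The usual proofs of that theorem study the complement of the embedded space. Since the encoding is only assumed continuous, they must allow for complements as wild as that of the Alexander horned sphere.

We avoid the complement and work with differences $g(A)-g(B)$ of encoded rotations. Section 3 recalls the definition of a continuous representation and our only topological tool, the signed count of preimages known as the degree. Section 4.1 proves the lower bound, and Section 4.2 verifies the constructions. Section 5 deduces a bound on worst-case error.

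The contributions of this paper are: 1) a proof of the lower bound, at full strength, from the basic properties of the degree; 2) by the same proof, a $90^\circ$ error bound for four-dimensional encoders with arbitrary decoders; 3) a shorter form of the constructions in [16].

## 2. Related Work

We first review the existing proofs of the lower bound, then identify the ideas we borrow, and finally mention related results on learning.

**Proofs by duality.** The non-embedding theorem goes back to Hantzsche [4] and Hopf [6]; see also Thom [12]. In modern terms, a copy $X$ of $\mathbb{R}P^3$ separates $S^4$, and the Mayer–Vietoris sequence splits $H^1(X)$ and $H^2(X)$ between the two sides. Alexander duality then gives a contradiction in either of two ways. It forces the torsion of $H^2(X;\mathbb{Z})=\mathbb{Z}/2$ to have the form $G\oplus G$. It also forces the generator of $H^1(X;\mathbb{Z}/2)$ to have cube zero. These are the simplest earlier proofs we know. They are brief once their tools are available, but those tools are substantial, and wild embeddings require Čech cohomology or an equivalent limiting argument.

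**Proofs by Euler classes.** Whitney [14] showed that a smooth projective plane in $\mathbb{R}^4$ has normal Euler number 2 modulo 4; see also Massey [8]. This excludes a *smooth* copy of $\mathbb{R}P^3$, which would give the plane a nowhere-zero normal field. Chow and Freedman [1] recently used the same obstruction. Our count can be viewed as a version of Whitney's congruence that needs no normal bundle.

The closest work for continuous maps is by González [2]. He computed the integral cohomology of the space of unordered pairs of distinct rotations by a spectral sequence. He deduced that no map from ordered pairs of distinct rotations to $S^3$ changes sign under exchange. Together with a deformation retraction of Handel [3], this already implies our statement about rotations $180^\circ$ apart. What we offer as new is the proof.

| Proof | Maps covered | Topological input |
|---|---|---|
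| Hantzsche; Hopf, Thom | continuous | Alexander duality, Mayer–Vietoris, Čech theory, and universal coefficients or cup products |
| Via Whitney | smooth embeddings | twisted Euler classes, Whitney's congruence |
| González | continuous | spectral sequences, cohomology of configuration spaces |
| This paper | continuous | Sard's theorem, invariance of the degree |

**Borrowed ideas.** Studying an embedding through its pairs of points goes back to van Kampen [13]. The group of order eight acting on orthonormal pairs appears in Handel [3]. Congruences between degrees of symmetric maps are classical; see Krasnosel'skii [7]. Our quadratic map $v$ is the familiar model of the projective plane in $\mathbb{R}^4$ [5]. Counting the frames that diagonalize a symmetric matrix is a standard device, and Musin [10] uses it, with the same derivative computation, for a Borsuk–Ulam theorem on $O(n)$.

**Rotations in learning.** Stuelpnagel [11] discussed the five-parameter bound in an applied setting, and Zhou et al. [16] brought it to neural networks. Xiang and Li [15] proved that a continuous encoder followed by the standard quaternion or Euler angle decoder makes an error of $180^\circ$ somewhere. That argument uses the specific decoder, so it does not exclude other four-dimensional representations.

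## 3. Definitions of Continuous Representation and Degree

This section fixes notation, looks at the planar case, and states the facts that we quote.

**Terminology.** We identify $\mathbb{R}^4$ with the quaternions $\mathbb{H}$ and write $N(q)=q/\|q\|\in S^3$ for $q\neq 0$. A product of nonzero quaternions is nonzero. The rotation by angle $\theta$ about a unit vector $x\in S^2$ is $\mathrm{Rot}(x,\theta)$. It depends smoothly on $(x,\theta)$, and $\mathrm{Rot}(-x,\pi)=\mathrm{Rot}(x,\pi)$.

The distance between $A,B\in SO(3)$ is the rotation angle of $A^{-1}B$. We call $A$ and $B$ *opposite* if this angle is $180^\circ$. Equivalently, $Ax=-Bx$ for some unit vector $x$.

**Motivating example: 2D rotations.** Let $g:SO(2)\to\mathbb{R}$ be continuous. The difference $g(M)-g(-M)$ changes sign when $M$ is replaced by $-M$, so it vanishes somewhere. Thus one coordinate cannot distinguish all planar rotations that are $180^\circ$ apart. In 3D we will again use a difference that changes sign, with the degree in place of the intermediate value theorem.

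**Continuous representation.** Following [16], a $d$-dimensional *representation* of a space $X$ consists of a set $R\subseteq\mathbb{R}^d$ and maps $g:X\to R$ and $f:R\to X$ with $f(g(x))=x$ for all $x$. It is *continuous* if $g$ is continuous. In particular, $g$ must be injective.

**Degree.** The group $SO(3)$ is a compact, connected, orientable 3-manifold without boundary. Fix orientations on it and on $S^3$. A point $y$ is a *regular value* of a smooth map $F$ if the derivative of $F$ is surjective at every point of $F^{-1}(y)$. We quote two facts from Milnor [9, §§2, 3, 5].

* **(Sard.)** Every smooth map from a manifold to $S^3$ has a regular value. In particular, a smooth map $S^2\to S^3$ omits a point.
* **(Invariance.)** Let $F:SO(3)\to S^3$ be smooth, with regular value $y$. Count each of the finitely many points of $F^{-1}(y)$ as $+1$ or $-1$, according as the derivative there preserves or reverses orientation. The total, $\deg F$, is independent of $y$ and unchanged by smooth homotopies of $F$.

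## 4. Analysis of Rotation Representations

We prove the theorem of [16] in the following form, whose first part is slightly stronger than the original.

**Theorem.**

1. *Every continuous map $g:SO(3)\to\mathbb{R}^d$ with $d\le4$ takes the same value at two opposite rotations. Hence $SO(3)$ has no continuous representation in four or fewer dimensions.*
2. *For $n\ge2$ and $0\le m\le n-2$, the group $SO(n)$ has a continuous representation in $n^2-n-m$ dimensions, with $f$ defined and continuous on an open set of full measure. For $n=3$ these dimensions are 6 and 5.*

### 4.1. Discontinuous Representations

Throughout this section, $a$ and $b$ denote the first two columns of $M\in SO(3)$. Every orthonormal pair $(a,b)$ comes from exactly one $M$.

**Eight symmetries.** Let $\Gamma\subset SO(3)$ be the group of the eight block matrices $\mathrm{diag}(P,\det P)$, where $P$ is a $2\times2$ signed permutation matrix. For $T\in\Gamma$, the map $M\mapsto MT$ is one of

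$$
\text{four sign changes } (a,b)\mapsto(\pm a,\pm b),\qquad \text{four swaps } (a,b)\mapsto(\pm b,\pm a).
$$

The sign changes form a subgroup. If $h:S^2\to\mathbb{H}$ is *even*, meaning $h(-x)=h(x)$, then

$$
h(a)-h(b)\ \text{ is fixed by the sign changes and negated by the swaps.}\tag{1}
$$

**Lemma 1.** *Let $G\subset SO(3)$ be a finite subgroup, and let $F:SO(3)\to S^3$ be smooth with $F(MT)=F(M)$ for all $M$ and all $T\in G$. Then a regular value of $F$ has $r|G|$ preimages for some integer $r\ge 0$, and $\deg F$ is $|G|$ times a sum of $r$ signs.*

**Proof.** The preimage is a union of cosets $MG$, each with $|G|$ points. The diffeomorphism $M\mapsto MT$ preserves orientation, because $T$ can be joined to $I$ by a path in $SO(3)$. By the chain rule, all points of one coset are counted with the same sign. ∎

**An explicit map.** Define

$$
v(x)=(x_1^2-x_2^2)+x_1x_2\,\mathbf{i}+x_1x_3\,\mathbf{j}+x_2x_3\,\mathbf{k},\qquad V(M)=v(a)-v(b).
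$$

Since $v$ is even, (1) applies to $V$.

**Lemma 2.** *The map $V$ has no zeros, and $\deg N(V)\equiv4\pmod 8$.*

**Proof.** The symmetric matrix $S=aa^T-bb^T=M\,\mathrm{diag}(1,-1,0)\,M^T$ satisfies

$$
V(M)=(S_{11}-S_{22})+S_{12}\,\mathbf{i}+S_{13}\,\mathbf{j}+S_{23}\,\mathbf{k}.
$$

So $V(M)$ is real exactly when $S$ is diagonal. In that case the diagonal is an ordering of $1,-1,0$, and hence $S_{11}\ne S_{22}$. This shows that $V$ has no zeros.

Three of the six orderings have $S_{11}>S_{22}$. Each ordering determines $a$ and $b$ up to sign, as unit eigenvectors of $S$ for $1$ and $-1$, so it arises from exactly four matrices $M$. Therefore $N(V)$ takes the value $1$ at exactly twelve points.

We check that $1$ is a regular value. At one of these points, the tangent vectors are $\Omega M$ with $\Omega$ skew-symmetric. The derivative of $S$ in the direction $\Omega M$ is $\Omega S-S\Omega$, whose $(i,j)$ entry is $(S_{jj}-S_{ii})\Omega_{ij}$. The diagonal entries of $S$ are distinct, so the derivative of $\operatorname{Im}V=(S_{12},S_{13},S_{23})$ is invertible. Now use the chart $q\mapsto\operatorname{Im}q/\operatorname{Re}q$ near $1\in S^3$. Since $\operatorname{Im}V(M)=0$, the derivative of $N(V)$ in this chart is that of $\operatorname{Im}V$ divided by $\operatorname{Re}V(M)>0$. It is therefore invertible too.

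Lemma 1, applied to the four sign changes, gives $\deg N(V)=4(\pm1\pm1\pm1)$, an odd multiple of 4. ∎

**Proof that four dimensions do not suffice (part 1).** Appending zero coordinates, we may take $d=4$. Suppose that $g:SO(3)\to\mathbb{H}$ is continuous and

$$
g(A)\ne g(B)\quad\text{whenever $A$ and $B$ are opposite.}\tag{2}
$$

The opposite pairs form a compact set, so (2) survives any sufficiently small uniform change of $g$. By the Weierstrass approximation theorem, we may assume that $g$ is a polynomial in the matrix entries.

Let $h(x)=g(\mathrm{Rot}(x,\pi))$, an even function on $S^2$. By (2), $h(x)-g(I)$ is never zero. By Sard's theorem, its normalization omits some $p\in S^3$. Replacing $g$ by $-p^{-1}g$ preserves (2) and makes $-1$ an omitted point. Thus we may assume that

$$
h(x)-g(I)\ \text{ is never a real number}\le0.\tag{3}
$$

For $0\le\theta\le\pi$, put

$$
D_\theta(M)=g(\mathrm{Rot}(a,\pi))-g(\mathrm{Rot}(b,\theta)).
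$$

The first rotation sends $b$ to $-b$ and the second fixes $b$. They are therefore opposite, and $D_\theta$ has no zeros. Using the pointwise quaternion product, we obtain a smooth map

$$
F=N(D_\pi V):SO(3)\to S^3 .
$$

We compute its degree in two ways.

*By symmetry.* We have $D_\pi(M)=h(a)-h(b)$. By (1), a sign change fixes both $D_\pi$ and $V$, while a swap negates both. Their product is thus fixed by all eight elements of $\Gamma$. Lemma 1 gives

$$
\deg F\equiv0\pmod 8 .
$$

*By deformation.* As $\theta$ decreases from $\pi$ to $0$, the maps $N(D_\theta V)$ deform $F$ into $N(D_0V)$. Here $D_0(M)=h(a)-g(I)$, so by (3) the quaternion $(1-t)D_0(M)+t$ is nonzero for $0\le t\le1$. The maps $N\big(((1-t)D_0+t)V\big)$ then deform $N(D_0V)$ into $N(V)$. Both homotopies are smooth, so Lemma 2 gives

$$
\deg F=\deg N(V)\equiv4\pmod 8 .
$$

This contradiction shows that (2) is impossible. ∎

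### 4.2. Continuous Representations

The construction is that of Zhou et al., who relate it to Hopf [6]. They drop the last column of the matrix and then apply normalized stereographic projections. On a number $w$ and a unit vector $u$, their projection returns $(w+\sqrt{1+w^2})\,u$. Its only role is to store $w$ in the length of $u$. We use $e^w u$ instead, which makes the inverse immediate.

**The representation in $n^2-n-m$ dimensions.** Let $M\in SO(n)$ have columns $a_1,\dots,a_n$, and write $a_1=(w_1,\dots,w_n)^T$. Define the continuous map

$$
g(M)=\big(w_{m+1},\dots,w_n;\ \ e^{w_1}a_2,\dots,e^{w_m}a_{m+1},\ a_{m+2},\dots,a_{n-1}\big).
$$

It has $(n-m)+n(n-2)=n^2-n-m$ coordinates.

To define $f$ at a point $(w_{m+1},\dots,w_n;\,u_2,\dots,u_{n-1})$ with all $u_j\ne0$, set

$$
u_1=\big(\log\|u_2\|,\dots,\log\|u_{m+1}\|,\ w_{m+1},\dots,w_n\big)^T.
$$

Let $R$ be the open set on which $u_1,\dots,u_{n-1}$ are linearly independent. On $R$, apply Gram–Schmidt to these vectors and append the unique column that completes them to a rotation matrix. This defines a continuous map $f:R\to SO(n)$.

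**Proof that this is a continuous representation (part 2).** At the point $g(M)$ we have $u_1=a_1$, and each other $u_j$ is a positive multiple of $a_j$. Hence $g(M)\in R$, Gram–Schmidt returns $a_1,\dots,a_{n-1}$, and $f(g(M))=M$.

The set where $u_2,\dots,u_{n-1}$ are nonzero is open, connected and of full measure. On it, the Gram determinant of $u_1,\dots,u_{n-1}$ is real analytic and not identically zero. Its zero set is therefore null, so $R$ has full measure. ∎

**The 3D rotations.** For $n=3$, with first two columns $a$ and $b$, the 6D representation is $(a,b)$ and the 5D representation is $(M_{21},\,M_{31},\,e^{M_{11}}b)$.

## 5. A Consequence for Learning

A trained network only approximates its target, so it is natural to ask whether four coordinates suffice when small errors are allowed. They do not.

**Corollary.** *Let $g:SO(3)\to\mathbb{R}^d$ be continuous with $d\le4$, and let $f:g(SO(3))\to SO(3)$ be any function. Then some rotation $M$ is at distance at least $90^\circ$ from $f(g(M))$.*

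**Proof.** By part 1 of the theorem, there are opposite rotations $A,B$ with $g(A)=g(B)$. Both are decoded to the same rotation $C$. By the triangle inequality, the distances from $C$ to $A$ and to $B$ sum to at least $180^\circ$. ∎

This is smaller than the $180^\circ$ of [15], but it holds for every decoder, including learned and discontinuous ones.

## 6. Conclusion

A continuous four-dimensional representation of $SO(3)$ would allow a map of degree 4 modulo 8 to be deformed into a map with eightfold symmetry, which is impossible. This argument replaces the duality theory behind the classical lower bound with a count of twelve matrices, and it treats arbitrary continuous encodings by a single polynomial approximation. Together with the constructions of Section 4.2, it proves the theorem of Zhou et al. in full.
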